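# Adaptive bridge estimation with as many covariates as observations: sharp selection thresholds for Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive bridge takes its weights from least squares, which deteriorates as the dimension $p$ approaches the sample size $n$. We determine how far variable selection survives. We assume Gaussian covariates with correlations $\rho^{|i-j|}$, errors with more than two moments, $O(n^{c_1})$ nonzero coefficients with $c_1<1/2$, and signals polynomially above $n^{-1/2}$. For $\rho=0$ and $p/n\to1$ we find the exact asymptotic probability that some tuning parameter recovers the true signs. For $\rho\ne0$ we give upper and lower bounds that match up to logarithmic factors when the relevant covariates are isolated. The oracle property can hold even at $p=n$, but below explicit signal thresholds every tuning parameter fails.

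**MSC:** 62J07; 62F12; 62E20

**Keywords:** adaptive bridge; inconsistent initial estimator; lower bound; selection consistency; oracle property

## 1 Introduction

Consider the linear model $Y=X\beta_0+\varepsilon$, where $X$ is an $n\times p$ matrix with $p\le n$ and only $q$ entries of $\beta_0$ are nonzero. Let $\tilde\beta$ be the least squares estimator and fix $0<\zeta<1$. The adaptive bridge estimator is a global minimizer

$$\hat\beta\in\arg\min_\beta Q(\beta),\qquad Q(\beta)=\|Y-X\beta\|^2+\lambda\sum_{j=1}^p\frac{|\beta_j|^\zeta}{|\tilde\beta_j|}.\tag{1.1}$$

Without the weights this is the bridge estimator of Frank and Friedman [1]. Knight and Fu [2] studied it for fixed $p$, and Huang *et al.* [3] proved the oracle property of Fan and Li [4] for diverging $p$. Zhang and Zhang [5] developed a general theory for global minimizers with concave penalties. Adaptive weights are due to Zou [6]. Their high-dimensional theory, as in Huang *et al.* [7] and Zou and Zhang [8], uses an initial estimator that already distinguishes the nonzero coefficients from zero. Van de Geer *et al.* [9] showed that the adaptive lasso essentially needs a weighted irrepresentable condition. Ghosh *et al.* [10] recently proposed a logarithmic penalty intended to be robust to the initial estimator.

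The estimator (1.1) was proposed by Chen *et al.* [11]. They state its oracle property when $p=O(n^{c_2})$ with $c_2<1$ and the nonzero coefficients are polynomially larger than $\sqrt{p/n}$, so that $\tilde\beta$ is accurate. The variance of least squares diverges as $p/n\to1$ (see Hastie *et al.* [12]). For a Gaussian design with $p=n$, each coordinate of $\tilde\beta$ has an error of order one.

In this paper we determine how far these two restrictions can be relaxed for the Gaussian designs used in the simulations of [11], with $q=O(n^{c_1})$ and $c_1<1/2$. Accuracy of $\tilde\beta$ turns out to be unnecessary. The obstruction is that one relevant coordinate of $\tilde\beta$ may fall extremely close to zero by chance. With independent covariates, that variable is then deleted. With correlated covariates a milder accident suffices, because shrinking the variable lets a neighbor enter the model.

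At $p=n$ the first mechanism gives the critical signal $q^{1/(2-\zeta)}/\sqrt n$, up to a factor $n^{o(1)}$. The second gives $q^{1/(1-\zeta)}/\sqrt n$, provided that the relevant covariates are isolated and $c_1<(1-\zeta)/2$. The lower bounds hold for all $\lambda$ simultaneously, so they cover cross-validation and every other tuning rule. We know of no earlier selection threshold for least squares weights in this regime.

Section 2 states the results and Section 3 works out examples. Section 4 concludes, and Section 5 contains the proofs.

## 2 Main results

Let $J_1=\{j:\beta_{0j}\ne0\}$, let $J_2$ be its complement, and put $h_1=\min_{j\in J_1}|\beta_{0j}|$. Subscripts $(1)$ and $(2)$ denote the corresponding subvectors. Write $D=X^TX/n$, with blocks $D_{11}$, $D_{21}$, and so on. We use the following conditions.

(B$_1$) The errors are i.i.d. and independent of $X$. Their law is fixed, with mean zero, variance $\sigma^2>0$, and $E|\varepsilon_1|^{2k}<\infty$ for some $k>1$.

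(B$_2$) The rows of $X$ are i.i.d. $N(0,\Gamma)$, where $\Gamma_{ij}=\rho^{|i-j|}$ for a fixed $\rho\in(-1,1)$.

(B$_3$) $1\le q=O(n^{c_1})$, $n^{c_2}\le p\le n$ and $h_1\ge cn^\alpha$, for constants $0\le c_1<\min\{c_2,1/2\}$, $c>0$ and $\alpha>-1/2$.

Condition (B$_2$) is more special than the design conditions of [11]. Condition (B$_3$) allows $p=n$, and its signal bound does not involve $p$. The restriction $c_1<1/2$ is essentially present in [11], whose conditions (A$_3$) and (A$_4$) force $q=o(\sqrt n)$.

Let $\mathcal E(\lambda)$ be the event that $Q$ has a global minimizer with the same sign vector as $\beta_0$. Define

$$\Pi_n=P\{\mathcal E(\lambda)\text{ occurs for some }\lambda>0\}.$$

No tuning rule recovers the signs with probability above $\Pi_n$. Put

$$a=2-\zeta,\qquad d=n-p+1,\qquad \omega=\frac{1+\rho^2}{1-\rho^2}.$$

For $V\sim\chi^2_d$ and $J\subset J_1$, define the random sum

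$$S_\kappa(J)=\sum_{j\in J}\Big(\frac{\sqrt n|\beta_{0j}|}{\sigma}\Big)^{-\kappa}\exp\Big(-\frac{V\beta_{0j}^2}{2\omega\sigma^2}\Big).$$

### 2.1 Selection probability for independent covariates

Let $\Phi$ be the standard normal distribution function, and set

$$M_n=a^{a/2}\Big(\frac{2\log n}{a+1}\Big)^{(a+1)/2},\qquad c_\zeta=\Big(\frac a2\Big)^a(a-1)^{1-a},$$

$$\hat\lambda=\frac{\sigma^an^{\zeta/2}M_n}{c_\zeta\,\Phi^{-1}(3/4)}\operatorname{median}_{j}|\tilde\beta_j|.$$

**Theorem 2.1** (Exact selection probability) *Suppose that* (B$_1$)-(B$_3$) *hold, $\rho=0$ and $p/n\to1$. Let $\Lambda_n=\sqrt{2/\pi}\,M_nS_{2-\zeta}(J_1)$. Then*

$$\Pi_n=Ee^{-\Lambda_n}+o(1).$$

*For each fixed $t>1$ we have $P\{\mathcal E(t\hat\lambda)\}=Ee^{-t\Lambda_n}+o(1)$. For each fixed $t<1$, the probability that $\mathcal E(\lambda)$ occurs for some $\lambda\le t\hat\lambda$ tends to zero.*

**Remark 2.1** In this setting a sign consistent tuning rule exists if and only if $\Lambda_n\to0$ in probability, and $2\hat\lambda$ is then such a rule. The order of $\hat\lambda$ is $n^{\zeta/2}d^{-1/2}M_n$. The vanishing tuning parameters used in [11] therefore cannot work when $d\le n^\zeta$.

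### 2.2 Oracle property and lower bound for correlated covariates

Call $j\in J_1$ *isolated* if $j\pm1$ and $j\pm2$ all belong to $J_2$. Let $J^*$ be the set of isolated indices.

**Theorem 2.2** (Correlated covariates) *Suppose that* (B$_1$)-(B$_3$) *hold, and let $\lambda_0=n^{\zeta/2}d^{-1/2}\log^2n$.*

(1) (*Selection*) $P\{\mathcal E(\lambda_0)\}\ge P\{S_{1-\zeta}(J_1)\le(\log n)^{-2}\}-o(1)$.

(2) (*Oracle property*) *If $c_1<(1-\zeta)(\alpha+1/2)$ and $\lambda=\lambda_0$, then with probability tending to one $\hat\beta$ is unique and has the correct signs. For any deterministic unit vectors $u\in\mathbb R^q$,*

$$\frac{\sqrt n\,u^T(\hat\beta_{(1)}-\beta_{0(1)})}{\sigma(u^TD_{11}^{-1}u)^{1/2}}\xrightarrow{\mathrm d}N(0,1).$$

(3) (*Lower bound*) *If $\rho\ne0$, then $\Pi_n\le P\{S_{1-\zeta}(J^*)\le(\log n)^2\}+o(1)$.*

**Corollary 2.3** (Sharp thresholds) *Assume* (B$_1$) *and* (B$_2$). *Let $q\asymp n^{c_1}$ and $d\asymp n^\gamma$, where $0<c_1<1/2$ and $0\le\gamma<1$. Let all nonzero coefficients have modulus $b$. If $\rho=0$, put $\kappa=2-\zeta$. If $\rho\ne0$, put $\kappa=1-\zeta$ and assume $J^*=J_1$. Let $r^*=2c_1-\kappa(1-\gamma)$.*

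(1) *Suppose $r^*<0$ and $b=n^\alpha$. Then $\Pi_n\to1$ if $\alpha>c_1/\kappa-1/2$, and $\Pi_n\to0$ if $-1/2<\alpha<c_1/\kappa-1/2$.*

(2) *Suppose $r^*>0$ and $b=\sigma\sqrt{r\omega\log n/d}$ for a fixed positive $r\ne r^*$. Then $\Pi_n=P\{V/d>r^*/r\}+o(1)$. If $\gamma>0$, the limit is $1$ for $r>r^*$ and $0$ for $r<r^*$.*

*These probabilities are attained asymptotically by $2\hat\lambda$ if $\rho=0$, and by $\lambda_0$ if $\rho\neq0$.*

**Remark 2.2** In case (1) the threshold does not depend on $d$. It lies polynomially below $d^{-1/2}$, the error of a single coordinate of $\tilde\beta$. For correlated covariates this is possible only because $\zeta<1$. The proof of Theorem 2.2(3) also applies to the adaptive lasso, with $\zeta=1$ and $c_\zeta=1/2$. Under (B$_1$)-(B$_3$) it gives $\Pi_n\to0$ whenever $\rho\ne0$ and polynomially many isolated coefficients are $O(d^{-1/2})$.

**Remark 2.3** The thresholds are caused by the weights. With constant weights and $\lambda=n^{\zeta/2}\log^2n$, the proof of Theorem 2.2(1) shows that the ordinary bridge is sign consistent under (B$_1$)-(B$_3$) alone. Throughout the range of Corollary 2.3, adaptive weighting thus increases the required signal by a power of $n$.

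## 3 Examples

We take $\zeta=1/2$ and $\sigma=1$, as in the numerical study of [11]. The statements below are consequences of the theorems, not simulations.

**Example 3.1** Let $p=n$, $\rho=0$ and $q\asymp n^{c_1}$ with $0<c_1<1/2$. Let the nonzero coefficients have modulus $n^{-1/2}(wq)^{2/3}(\log n)^{5/6}$ for a fixed $w>0$. Then

$$\Pi_n\to e^{-K/w},\qquad K=\sqrt{2/\pi}\,(3/2)^{3/4}(4/5)^{5/4}\approx0.818.$$

**Example 3.2** Let $p=n$ and $q\asymp n^{c_1}$, and let the nonzero coefficients be isolated, with moduli in $[1,3]$. For $\rho=0$, sign consistency is attainable for every $c_1<1/2$. For any $\rho\ne0$, the oracle property is attainable if $c_1<1/4$, whereas $\Pi_n\to0$ if $1/4<c_1<1/2$.

**Example 3.3** Let $q\asymp n^{1/5}$, with isolated coefficients of equal modulus. Table 1 lists the thresholds of Corollary 2.3.

**Table 1 Critical signal size in Example 3.3**

| $d=n-p+1$ | $\rho=0$ | $\rho=0.5$ |
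|---|---|---|
| $1$ | $n^{-11/30+o(1)}$ | $n^{-1/10+o(1)}$ |
| $n^{1/2}$ | $n^{-11/30+o(1)}$ | $\sqrt{0.25\log n/d}$ |
| $n^{4/5}$ | $\sqrt{0.1\log n/d}$ | $\sqrt{0.5\log n/d}$ |

## 4 Conclusion

For the sparse Gaussian models considered here, the adaptive bridge can have the oracle property with $p=n$ and an inconsistent initial estimator. Its limit is set by the relevant least squares coefficients that happen to lie closest to zero. For isolated relevant covariates, any fixed nonzero correlation changes the governing exponent from $2-\zeta$ to $1-\zeta$.

The positive results concern global minimizers and make no claim about computing them. The lower bounds also apply to coordinatewise minimizers, since their proofs use nothing more. We have not determined the exact logarithmic factors for $\rho\ne0$.

## 5 Proofs

We abbreviate 'with probability tending to one' as w.h.p. The positive constants $c,C$ may change from line to line. They and all remainder terms are uniform in the coordinate index and, when $\lambda$ varies, in $\lambda$.

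We take $\sigma=1$. Rescaling multiplies $\lambda$ by a constant, which is included in $\hat\lambda$ and is immaterial for $\lambda_0$. Put

$$\theta=\sqrt n\beta_0,\quad \xi=\sqrt n(\tilde\beta-\beta_0),\quad \eta=\frac{X^T\varepsilon}{\sqrt n},\quad s^2=\frac{\xi^T\Gamma\xi}{p},\quad U_j=\frac{|\theta_j+\xi_j|}{s}.$$

By (B$_3$), $h=\min_{J_1}|\theta_j|\ge n^c$ for large $n$. In the variable $x=\sqrt n\beta$, the objective is

$$F(x)=\|\varepsilon\|^2-2\eta^T(x-\theta)+(x-\theta)^TD(x-\theta)+\sum_jW_j|x_j|^\zeta,$$

where

$$W_j=\frac{L^a}{c_\zeta U_j},\qquad L^a=\frac{c_\zeta\lambda n^{(1-\zeta)/2}}{s}.$$

Write $\tau_j=LU_j^{-1/a}$ and $g=g(x)=\eta-D(x-\theta)$.

The matrix $\Gamma$ has bounded absolute row sums, and its eigenvalues are bounded away from zero. Its inverse $\Omega$ is tridiagonal, with

$$(\Omega w)_k=\omega\{w_k-\rho'(w_{k-1}+w_{k+1})\},\qquad \rho'=\frac{\rho}{1+\rho^2},\quad 1<k<p.\tag{5.1}$$

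The singular values of an $n\times m$ standard Gaussian matrix, $m\le n$, lie within $\sqrt m+z$ of $\sqrt n$ with probability at least $1-2e^{-z^2/2}$ [13, Theorem II.13]. Take $z^2=4m\log(en/m)$ and apply a union bound. Then w.h.p., for all $1\le m\le n$,

$$\max_{|T|\le m}\|D_{TT}-\Gamma_{TT}\|\le C\sqrt{(m/n)\log(en/m)}.\tag{5.2}$$

In particular, $\|D\|\le C$ and $\delta:=\max_{i,j}|D_{ij}-\Gamma_{ij}|\le C\sqrt{\log n/n}$.

A subsequence of a Gaussian Markov chain is Markov, so $\Gamma_{11}^{-1}$ is tridiagonal with bounded entries. Since $q\delta\to0$, a Neumann series shows that $D_{11}^{-1}$ has bounded absolute row and column sums. Likewise $D_{21}$ has bounded absolute row sums. Given $\varepsilon$, the vector $\eta$ is $N(0,\Gamma\|\varepsilon\|^2/n)$. Thus w.h.p. $\|\varepsilon\|^2\le2n$ and $\|\eta\|_\infty\le2\sqrt{\log n}$. We work on these events.

We need four lemmas. Parts (a) and (b) of the first are standard; see [2, 14].

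**Lemma 5.1** *Let $x^*$ minimize $f(x)=(x-y)^2+W|x|^\zeta$, where $W>0$, and put $\tau=(c_\zeta W)^{1/a}$.*

(a) *The number $\tau$ is the largest constant such that $x^2+W|x|^\zeta\ge2\tau|x|$ for all $x$. We have $x^*=0$ if $|y|<\tau$, and $x^*y>0$ if $|y|>\tau$. In all cases $|y-x^*|\le\tau$.*

(b) *If $x^*\ne0$, then $|x^*|^a\ge(1-\zeta)W$.*

(c) *Let $0<\nu\le1/2$. If $|y|\le(1-\nu)\tau$ or $|y|\ge\tau/(1-\nu)$, then $f(x)-f(x^*)\ge\nu(x-x^*)^2$ for all $x$.*

*Proof* (a) The infimum of $x+Wx^{1-a}$ over $x>0$ is $2\tau$, which gives the first two assertions. Minimality of $x^*$ and subadditivity of $|\cdot|^\zeta$ give $v^2-2(y-x^*)v+W|v|^\zeta\ge0$ for all $v$. Hence $|y-x^*|\le\tau$.

(b) Substitute $|y|=|x^*|+\frac\zeta2W|x^*|^{\zeta-1}$ into $f(x^*)\le f(0)$.

(c) Up to a positive factor and an additive constant, $\bar f(x)=f(x)-\nu(x-x^*)^2$ has the same form as $f$. Its center is $y'=(y-\nu x^*)/(1-\nu)$ and its threshold is $\tau'=\tau(1-\nu)^{-1/a}$.

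In the first case $x^*=0$ and $|y'|<\tau'$, so $x^*$ minimizes $\bar f$. In the second case take $y>0$. Then $y'\ge y>\tau'$, so $\bar f$ is minimized at a positive point. The derivative $\bar f'$ is strictly convex on $(0,\infty)$, so there is at most one positive local minimizer. It is $x^*$, because $\bar f'(x^*)=0$ and, by (b), $\bar f''(x^*)\ge2(1-\nu)-\zeta>0$. □

Along coordinate $j$ through a point $x$, the function $F/D_{jj}$ has the form in Lemma 5.1. Its threshold is $\tau_jD_{jj}^{-1/a}=(1+o(1))\tau_j$, and its center is

$$y_j=x_j+\frac{g_j}{D_{jj}}=\theta_j+\frac1{D_{jj}}\Big\{\eta_j-\sum_{i\ne j}D_{ji}(x_i-\theta_i)\Big\}.\tag{5.3}$$

In particular, $|g_j|\le2\tau_j$ whenever $x$ minimizes $F$ along coordinate $j$.

**Lemma 5.2** *One can define $V\sim\chi_d^2$ together with the data so that the following hold, where $G\sim N(0,\Omega)$ is independent of $(s,V)$.*

(a) $n/s^2=V\{1+o_P(1/\log n)\}$.

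(b) *Given $(s,V)$, any prescribed $O(q)$ coordinates of $\xi/s$ are within total variation distance $o(1)$ of the same coordinates of $G$.*

(c) *W.h.p., $\max_{k\in J_2}U_k\le C\sqrt{\log n}$ and $\sum_{j\in J_1}U_j^{-1}\le q\log^2n$.*

(d) *For $J\subset J_1$ and deterministic $0<\delta_j\le n^{-c}$,*

$$\sum_{j\in J}P\{|\theta_j/s+G_j|\le\delta_j\mid s,V\}=(1+o_P(1))\sqrt{\frac2{\pi\omega}}\sum_{j\in J}\delta_je^{-V\beta_{0j}^2/(2\omega)}+o_P(1).$$

(e) *If $\rho=0$ and $p/n\to1$, then in probability $\operatorname{median}_jU_j\to\Phi^{-1}(3/4)$ and $M_n^{-1}\max_{k\in J_2}|\eta_k|^aU_k\to1$.*

*Proof* (a) Multiplying $\varepsilon$ by an independent uniformly distributed orthogonal matrix preserves the law of $(D,\eta,\|\varepsilon\|)$. We may therefore assume $\varepsilon=\psi\varepsilon'$, where $\varepsilon'$ is standard normal and independent of $X$, and $\psi=\|\varepsilon\|/\|\varepsilon'\|$. By (B$_1$) and the Marcinkiewicz-Zygmund law of large numbers, $\psi=1+o_P(1/\log n)$.

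Write $X=X_0\Gamma^{1/2}$ and $A=X_0^TX_0$. Then $\Gamma^{1/2}\xi=\sqrt n\,\psi A^{-1}X_0^T\varepsilon'$. The squared length of $A^{-1}X_0^T\varepsilon'$ has the law of $z^TA^{-1}z$, where $z\sim N(0,I_p)$ is independent of $A$. Moreover, $\|z\|^2/z^TA^{-1}z\sim\chi_d^2$ [15, Theorem 3.2.12]. Since $\|z\|^2/p=1+O_P(p^{-1/2})$, this gives the required coupling of $s$ and $V$.

(b) The law of $X_0$ is invariant under right rotations. Hence $\Gamma^{1/2}\xi/s$ is uniform on the sphere of radius $\sqrt p$ and independent of $s$. We choose the coupling in (a) independently of this vector. Its projection on a fixed subspace of dimension $m\le p-4$ is within variation distance $2(m+3)/(p-m-3)$ of a standard normal vector [16]. Now use $q=o(p)$.

(c) The vector $\xi/s$ has the law of $G\sqrt p/\|\Gamma^{1/2}G\|$, which gives the first bound. For the second, apply (b). The Gaussian coordinates have bounded densities, so under the Gaussian law

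$$P\{\min_{J_1}U_j<1/n\}\le Cq/n,\qquad E\min(U_j^{-1},n)\le C\log n.$$

Markov's inequality finishes the argument.

(d) The indices $1$ and $p$, and those with $V\beta_{0j}^2>4\omega\log n$, contribute $o_P(1)$ to both sides. For every other index, $G_j$ has variance $\omega$. By (a), the exponent of its density differs from $-V\beta_{0j}^2/(2\omega)$ by $o_P(1)$, uniformly on the interval in question.

(e) The claim about the median follows from the representation in (c) and $q=o(p)$. The $p\times2$ matrix $H=(\eta,\xi/s)$ has a law invariant under left rotations. We have $0\le\eta^T\xi\le\|\varepsilon\|^2$, and $s\to\infty$ in probability by (a). Hence $H^TH/p\to I_2$ in probability.

By invariance, $H$ has the law of $N(N^TN)^{-1/2}(H^TH)^{1/2}$, where $N$ is an independent $p\times2$ standard Gaussian matrix. In this representation the rows differ from those of $N$ by $o_P(\sqrt{\log n})$, uniformly.

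Divide the rows of $N$ indexed by $J_2$ by $\sqrt{2\log n}$. Their largest norm is at most $1+o_P(1)$. Each fixed ball compactly contained in the open unit disc has probability at least $n^{-1+c}$ per row, so w.h.p. it contains a row. The rescaled rows therefore converge to the unit disc in Hausdorff distance. Finally, $M_n$ is the maximum of $|x|^a|y|$ on $x^2+y^2\le2\log n$. □

From now on we also work on the event in Lemma 5.2(c).

**Lemma 5.3** *For every $\lambda$, if $x_{(2)}=0$ and $x$ minimizes $F$ along each coordinate in $J_1$, then $\delta\|x-\theta\|_1\le n^{-c}(1+L)$.*

*Proof* We have $(x-\theta)_{(1)}=D_{11}^{-1}(\eta-g)_{(1)}$ and $|g_j|\le2L(1+U_j^{-1})$ on $J_1$. Thus $\|x-\theta\|_1\le C(1+L)q\log^2n$. The claim follows from $c_1<1/2$. □

The matrix $D$ is nearly singular when $p$ is close to $n$. The next lemma lets us use (5.2) instead of a bound on its smallest eigenvalue. Proving sparsity of the global minimizer first is the strategy of [5], and the splitting argument is familiar from $\ell_\zeta$ recovery [17].

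**Lemma 5.4** *If $L\le\log^3n$ and $W_*=\min_{k\in J_2}W_k\to\infty$, then every global minimizer $\hat x$ of $F$ has at most $q+Cn/W_*=o(n)$ nonzero entries.*

*Proof* Put $v=\hat x-\theta$, $R=v^TDv$ and $B=\sum_{J_2}W_k|v_k|^\zeta$. By Lemma 5.2(c) and $1<2/a<2$, for large $n$,

$$\sum_{J_1}W_j^{2/a}\le CL^2(q\log^2n)^2\le n.$$

The inequality $F(\hat x)\le F(\theta)$, subadditivity, Hölder's inequality and $|\eta^Tv|\le\|\varepsilon\|\sqrt R$ give

$$R/2+B\le4n+n^{a/2}\|v_{(1)}\|^\zeta.\tag{5.4}$$

By (5.2), choose $m=\lfloor cn\rfloor$ so that principal submatrices of $D$ of order at most $2m$ have eigenvalues bounded away from zero. Let $T$ consist of $J_1$ and the indices of the $m$ largest values of $|v_k|$ on $J_2$. If $|J_2|<m$, include all of $J_2$.

Each entry outside $T$ satisfies $|v_k|^\zeta\le B/(mW_*)$, and therefore $\|v_{T^c}\|^\zeta\le m^{-a/2}B/W_*$. Also $\|v_T\|\le C(\sqrt R+\|v_{T^c}\|)$, since $\|D\|\le C$. Consequently

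$$n^{a/2}\|v_{(1)}\|^\zeta\le Cn^{a/2}R^{\zeta/2}+CB/W_*\le Cn+R/4+B/2.$$

Now (5.4) gives $B\le Cn$. By Lemma 5.1(b), each nonzero entry of $\hat x$ in $J_2$ has modulus at least one for large $n$. It therefore contributes at least $W_*$ to $B$. □

*Proof of Theorem 2.1* Define

$$\Delta=M_n^{-1}\min_{j\in J_1}|\theta_j|^aU_j.$$

Here the coordinates of $G$ are independent. Apply Lemma 5.2(b) and (d) with $\delta_j=tM_n|\theta_j|^{-a}$. Each individual probability in (d) is $o(1)$, so

$$P\{\Delta>t\}=Ee^{-t\Lambda_n}+o(1)\qquad\text{for each fixed }t>0.\tag{5.5}$$

By Lemma 5.2(e), we also have $L^a=(1+o_P(1))M_n\lambda/\hat\lambda$.

*Necessity.* Suppose that, for some $\lambda$, a coordinatewise minimizer $x$ has the correct signs. By (5.3) and Lemma 5.3, for all $j$,

$$y_j=\theta_j+(1+o(1))\eta_j+O(n^{-c}(1+L)).\tag{5.6}$$

For $k\in J_2$, Lemma 5.1(a) gives $|y_k|\le(1+o(1))\tau_k$. Multiply by $U_k^{1/a}$ and maximize over $k$. Lemma 5.2(c) and (e) yield

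$$L^a\ge(1-o_P(1))M_n.\tag{5.7}$$

This proves the assertion for $t<1$.

For $j\in J_1$ we have $|y_j|\ge(1-o(1))\tau_j$. If $U_j\le1$, then $\tau_j\ge L$, so (5.6) gives $|\theta_j|^aU_j\ge(1-o(1))L^a$. If $U_j>1$, then $|\theta_j|^aU_j\ge h^a$. Hence

$$\Delta\ge(1-o(1))\min\{L^a,h^a\}/M_n.\tag{5.8}$$

Since $h^a/M_n\to\infty$, success at any $\lambda$ implies $\Delta\ge1-o_P(1)$. Success at $t\hat\lambda$ implies $\Delta\ge t-o_P(1)$.

*Sufficiency.* Fix $1<t<t'$, take $\lambda=t\hat\lambda$, and suppose $\Delta>t'$. Then $\min_{J_2}\tau_k\to\infty$ in probability, and

$$\max_{k\in J_2}\frac{|\eta_k|}{\tau_k}\le t^{-1/a}+o_P(1),\qquad \min_{j\in J_1}\frac{|\theta_j|}{\tau_j}\ge(t'/t)^{1/a}-o_P(1).$$

Let $\bar x$ minimize $F$ subject to $x_{(2)}=0$. Lemma 5.3 applies, so (5.6) holds at $\bar x$, with last term $o(1)$. Thus w.h.p. every coordinate satisfies the hypothesis of Lemma 5.1(c), with one fixed $\nu>0$.

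On $J_2$ the scalar minimizer is $0=\bar x_k$. On $J_1$ it is $\bar x_j$, which therefore has the sign of $\theta_j$. Summing the scalar inequalities gives

$$F(\bar x+v)-F(\bar x)\ge\nu\sum_jD_{jj}v_j^2+\sum_{i\ne j}D_{ij}v_iv_j.$$

Take $v=\hat x-\bar x$ for any global minimizer $\hat x$. By Lemma 5.4, $v$ has $o(n)$ nonzero entries. By (5.2), the right side is then at least $(\nu-o(1))\|v\|^2$. Hence $\hat x=\bar x$.

We have shown that $P\{\mathcal E(t\hat\lambda)\}\ge P\{\Delta>t'\}-o(1)$. Combine this with the necessity part and (5.5). Since $|e^{-t\Lambda}-e^{-t'\Lambda}|\le|\log(t/t')|$ for all $\Lambda\ge0$, we may let $t'\downarrow t$ and then $t\downarrow1$. Both formulas follow. □

*Proof of Theorem 2.2* (1) For $\lambda=\lambda_0$, Lemma 5.2(a) shows that $L^a/\log^2n$ and its reciprocal are $O_P(1)$. By Lemma 5.2(c),

$$\min_{k\in J_2}\tau_k/\sqrt{\log n}\to\infty\quad\text{in probability}.\tag{5.9}$$

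Put $\delta_j=(\log n)^{3/2}|\theta_j|^{\zeta-1}$. On the event $\{S_{1-\zeta}(J_1)\le(\log n)^{-2}\}$, Lemma 5.2(b) and (d) show that $U_j>\delta_j$ for all $j\in J_1$, apart from an event of probability $o(1)$. Then

$$\max_{j\in J_1}W_j|\theta_j|^{\zeta-1}=O_P(\sqrt{\log n}).\tag{5.10}$$

On the box $\{|x_j-\theta_j|\le|\theta_j|/2,\ j\in J_1\}$, consider the continuous map

$$x_{(1)}\mapsto\theta_{(1)}+D_{11}^{-1}\Big\{\eta_{(1)}-\Big(\frac\zeta2W_j|x_j|^{\zeta-1}\operatorname{sgn}\theta_j\Big)_{j\in J_1}\Big\}.$$

By (5.10), its image lies within $O_P(\sqrt{\log n})$ of $\theta_{(1)}$ in maximum norm, and hence w.h.p. inside the box. Brouwer's theorem gives a fixed point. Extend it by zeros to a vector $\bar x$. This vector has the correct signs, and $g=g(\bar x)$ satisfies

$$g_j=\frac\zeta2W_j|\bar x_j|^{\zeta-1}\operatorname{sgn}\theta_j\quad(j\in J_1),\qquad \|g_{(2)}\|_\infty=O_P(\sqrt{\log n}).\tag{5.11}$$

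Let $v=\hat x-\bar x$ for a global minimizer $\hat x$. By Lemma 5.4 and (5.2), $v^TDv\ge3c_0\|v\|^2$ for a constant $c_0\in(0,1]$.

For all real $z$ we have $|1+z|^\zeta\ge1+\zeta z-Cz^2$. Together with (5.10) and (5.11), this gives, for $j\in J_1$,

$$W_j(|\bar x_j+v_j|^\zeta-|\bar x_j|^\zeta)-2g_jv_j\ge-CW_j|\theta_j|^{\zeta-2}v_j^2\ge-c_0v_j^2.$$

For $k\in J_2$, Lemma 5.1(a), (5.9) and (5.11) give

$$c_0v_k^2+W_k|v_k|^\zeta-2g_kv_k\ge2(c_0\tau_k-|g_k|)|v_k|\ge0.$$

Therefore $F(\hat x)-F(\bar x)\ge2c_0\|v\|^2$, and $\bar x$ is the unique global minimizer.

(2) The assumption gives $S_{1-\zeta}(J_1)\le qh^{\zeta-1}\le n^{-c}$, so the conclusion of (1) holds w.h.p. By (5.11) and Lemma 5.2(c),

$$\|g_{(1)}\|_1\le CL^ah^{\zeta-1}q\log^2n=o_P(1).$$

Hence $u^T(\hat x-\theta)_{(1)}=u^TD_{11}^{-1}\eta_{(1)}+o_P(1)$. In the representation $\varepsilon=\psi\varepsilon'$, the first term divided by $(u^TD_{11}^{-1}u)^{1/2}$ equals $\psi$ times a standard normal variable. Since $\psi\to1$ in probability, the result follows.

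(3) Suppose that, for some $\lambda$, a coordinatewise minimizer $x$ has the correct signs. Put $v=x-\theta$ and $e=(D-\Gamma)v$. By Lemma 5.3,

$$v=\Omega(\eta-g-e),\qquad \|e\|_\infty\le n^{-c}(1+L),\qquad |g_i|\le2LU_i^{-1/a}\ \text{ for all }i.\tag{5.12}$$

First we bound $L$ from below. Since $q=o(p)$, we can fix three consecutive indices $k-1,k,k+1$ in $J_2$. From $v_k=0$, (5.1) and (5.12),

$$|\eta_k-\rho'(\eta_{k-1}+\eta_{k+1})|\le CL\max_{|i-k|\le1}U_i^{-1/a}+Cn^{-c}(1+L).$$

The left side converges in law to the modulus of a nondegenerate normal variable. The maximum is $O_P(1)$ by Lemma 5.2(b). Thus $1/L=O_P(1)$, uniformly over all successful $\lambda$.

Next we find a heavily weighted relevant variable. For $j\in J^*$ define

$$A_j=\Big\{U_j\le\frac{|\theta_j|^{\zeta-1}}{\log n},\quad \min(U_{j-1},U_{j+1},U_{j+2})\ge c'\Big\}.$$

By Lemma 5.2(b), we may compute the probability of $\bigcup_jA_j$ with $G$ in place of $\xi/s$. Given $G_j$, each other coordinate has variance bounded away from zero. For a small fixed $c'>0$, the second requirement in $A_j$ therefore has conditional probability at least $1/2$. Lemma 5.2(d) now gives, w.h.p.,

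$$\sum_{j\in J^*}P\{A_j\mid s,V\}\ge cS_{1-\zeta}(J^*)/\log n-o_P(1).$$

List $J^*$ in increasing order and split it by parity of rank. Indices in the same class differ by at least six. Since $\Omega$ is tridiagonal, the events in one class are conditionally independent. One class carries at least half of the sum. So on $\{S_{1-\zeta}(J^*)>\log^2n\}$ some $A_j$ occurs, apart from an event of probability $o(1)$.

Fix such a $j$. Apply (5.1) and (5.12) at $j+1$, where $v_{j+1}=0$. Since $\rho'\ne0$, we obtain $|g_j|\le C(L+\sqrt{\log n})$. Applying them at $j$ then gives $|v_j|\le C(L+\sqrt{\log n})$, and hence $|x_j|\le C(|\theta_j|+L)$.

On the other hand, stationarity at $x_j\ne0$ says that

$$|g_j|=\frac{\zeta}{2c_\zeta}L^aU_j^{-1}|x_j|^{1-a}.$$

Combining these facts with $1/L=O_P(1)$ gives

$$U_j^{-1}\le C\Big(1+\frac{\sqrt{\log n}}L\Big)\Big(1+\frac{|\theta_j|}L\Big)^{a-1}\le O_P(\sqrt{\log n})\,|\theta_j|^{1-\zeta}.$$

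W.h.p. this contradicts $U_j^{-1}\ge|\theta_j|^{1-\zeta}\log n$. None of the exceptional events depends on $\lambda$, so (3) follows. □

*Proof of Corollary 2.3* Condition (B$_3$) holds and $p/n\to1$. In case (1),

$$S_\kappa(J_1)\asymp n^{c_1-\kappa(\alpha+1/2)}e^{-Vb^2/(2\omega)}.$$

Above the stated threshold this is polynomially small. Below it, $r^*<0$ implies $\alpha<-\gamma/2$. Then $Vb^2\to0$ in probability, and the sum is polynomially large w.h.p.

In case (2),

$$S_\kappa(J_1)=n^{(r^*-rV/d)/2+o(1)}.$$

If $\gamma>0$, then $V/d\to1$ in probability. If $\gamma=0$, then $V/d$ has one of finitely many continuous laws. In each case the claims follow from Theorem 2.1 when $\rho=0$, and from Theorem 2.2(1) and (3) when $\rho\ne0$. □
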